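\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\rF}{\mathrm{F}}

\title{SCORE Revisited: A Control-Variate Proof of\\ Overshoot Refund in Online FDR Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the SCORE theorem of Kuang, Gang and Xia, with the same hypothesis and the same conclusions. The theorem says that an online procedure based on $e$-values may deduct the overshoot of each rejection from its cost and still control the False Discovery Rate (FDR). Our proof observes that, on every sample path, the SCORE estimator is at least the false discovery proportion plus a control variate. By the hypothesis of the theorem, this control variate has non-negative mean. The argument extends to arbitrary decision rules and to smaller costs. It also gives a single proof of the two theorems on retroactive wealth updates. Combined with one product formula, it yields the validity and dominance of both SCORE-LORD and SCORE-SAFFRON.
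\end{abstract}

\section{Introduction}

A drug screen or an experimentation platform produces hypotheses one after another, and each must be settled before the next is seen. Online multiple testing asks that the False Discovery Rate (FDR) \citep{bh1995} stay below a target throughout such a stream.

The subject began with alpha-investing \citep{foster2008}, which was extended by \citet{aharoni2014} and \citet{javanmard2018}. \citet{ramdas2017,ramdas2018} recast these rules as keeping an estimator of the false discovery proportion (FDP) below the target. After \citet{wang2022} obtained offline FDR control from $e$-values, \citet{xu2024} introduced e-LOND, and \citet{zhang2025} introduced e-LORD and e-SAFFRON.

\citet{kuang2026} improved all three with their SCORE framework (Sequential Control with Overshoot Refund for E-values). Their main result, Theorem~3.2 of that paper, allows evidence beyond the rejection threshold to be subtracted from the cost of a test. Their proof has three stages. It sharpens Markov's indicator bound, derives a bound on the conditional rejection probability, and transfers that bound to the FDR.

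We compare the estimator with the FDP directly, before taking any expectation. This has two benefits.

\begin{itemize}
\item \textbf{A simpler proof of the SCORE theorem.} Each of its two inequalities is the expectation of a one-line pathwise bound. The whole proof is in Appendix~\ref{app:main} and cites no other result. The probabilistic step does not involve the rejection threshold, so it applies to any decision rule.

\item \textbf{One argument for LORD and SAFFRON.} The two families have the same control variate, which is linear in the $e$-value. They can therefore be treated together, with or without retroactive updates.
\end{itemize}

\section{Problem Formulation}

Hypotheses $H_1,H_2,\dots$ are tested in order, and $\F_t$ is the information available after step $t$. The fixed set $\Hn$ indexes the true nulls, and $\Hn(t)=\Hn\cap\{1,\dots,t\}$. Step $t$ reveals an $\F_t$-measurable $e$-value $e_t\in[0,\infty)$, and we assume throughout that
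\begin{equation}\label{eq:valid}
\E[e_t\mid\F_{t-1}]\le 1\qquad\text{for } t\in\Hn .
\end{equation}
The level $\alpha_t>0$ is \emph{predictable}, that is, $\F_{t-1}$-measurable. \citet{kuang2026} take $\alpha_t<1$; we only need each $\alpha_t$ to be bounded. Unless stated otherwise, the decision is $\delta_t=\I(\alpha_te_t\ge1)$. With $R_t=\sum_{j\le t}\delta_j$ and $R_0=0$, put
\[
\FDP(t)=\frac{\sum_{j\in\Hn(t)}\delta_j}{R_t\vee1},\qquad \FDR(t)=\E[\FDP(t)].
\]
The aim is $\FDR(t)\le\alpha$ for all $t$, where $\alpha\in(0,1)$ is given. We write $x_+=\max\{x,0\}$.

\section{Overshoot Refund via a Control Variate}\label{sec:main}

A baseline procedure charges a cost $C_j$ for the $j$-th test and estimates the FDP by $\sum_{j\le t}C_j/(R_{j-1}+1)$. For example, e-LOND and e-LORD charge $C_j=\alpha_j$. \citet{kuang2026} define the overshoot, the refunded cost and the SCORE estimator by
\[
O_j=(\alpha_je_j-1)_+,\qquad
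C_j^{\rS}=(C_j-O_j)_+,\qquad
\widehat{\FDP}_{\rS}(t)=\sum_{j=1}^t\frac{C_j^{\rS}}{R_{j-1}+1}.
\]

An overshoot occurs only at a rejection, so $O_j=\delta_j(\alpha_je_j-1)$. Subtracting it from $C_j$ therefore adds $\delta_j$ and removes at most $\alpha_je_j$. In symbols,
\begin{equation}\label{eq:key}
C_j^{\rS}\ge\delta_j+D_j,\qquad\text{where } D_j=C_j-\alpha_je_j .
\end{equation}
Thus the refunded cost already pays for the rejection itself, up to the term $D_j$. We call $D_j$ the \textbf{control variate}. The hypothesis of the SCORE theorem says exactly that its conditional mean is non-negative under the null.

\begin{theorem}[Theorem 3.2 of \citealp{kuang2026}]\label{thm:main}
Assume that $\E[\alpha_je_j\mid\F_{j-1}]\le\E[C_j\mid\F_{j-1}]$ for every $j\in\Hn$. Then
\begin{enumerate}
\item[(a)] $\E[\delta_j\mid\F_{j-1}]\le\E[C_j^{\rS}\mid\F_{j-1}]$ for every $j\in\Hn$;
\item[(b)] $\FDR(t)\le\E[\widehat{\FDP}_{\rS}(t)]$ for every $t$.
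\end{enumerate}
In particular, $\FDR(t)\le\alpha$ whenever $\widehat{\FDP}_{\rS}(t)\le\alpha$ almost surely.
\end{theorem}

No further moment condition is needed. Replacing $C_j$ by $(C_j)_+$ preserves the hypothesis and leaves $C_j^{\rS}$ unchanged, so we may take $C_j\ge0$ in the proof. For null $j$, the variable $D_j$ is then bounded below by the integrable variable $-\alpha_je_j$. All expectations in the proof thus exist in $(-\infty,\infty]$.

Once \eqref{eq:key} is written down, neither the threshold nor the overshoot is used again. The proof therefore gives more.

\begin{proposition}\label{prop:general}
Let $\delta_j\in\{0,1\}$ be arbitrary $\F_j$-measurable decisions. Let $D_j$ be real random variables such that, for $j\in\Hn$, the negative part of $D_j$ is integrable and $\E[D_j\mid\F_{j-1}]\ge0$. Then the conclusions of Theorem~\ref{thm:main} hold with $C_j^{\rS}$ replaced by any costs $K_j\ge(\delta_j+D_j)_+$.
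\end{proposition}

This covers rules that reject below the threshold $1/\alpha_j$. For such rules even the ordinary Markov bound $\delta_j\le\alpha_je_j$ fails.

\section{Applications: SCORE Algorithms}\label{sec:alg}

We now recover the guarantees for SCORE-LORD and SCORE-SAFFRON. SCORE-LOND has the same cost as SCORE-LORD, so Theorem~\ref{thm:main} applies to it too. We have nothing to add to the short checks of its budget and dominance in \citet{kuang2026}.

\subsection{SCORE-LORD and SCORE-SAFFRON}

Take predictable $\omega_t\in(0,1)$ and $\lambda_t\in[0,1)$, and write $\kappa_t=\alpha_t/(1-\lambda_t)$. For $C_t=\kappa_t(1-\lambda_te_t)$ the control variate is
\[
D_t=\kappa_t(1-e_t),
\]
which has non-negative conditional mean under the null by \eqref{eq:valid}. Consider the baseline cost, the SCORE cost, and the \emph{full-refund} cost, which is the smallest that Proposition~\ref{prop:general} allows for this $D_t$:
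\begin{equation}\label{eq:costs}
K_t^{\rB}=\kappa_t\,\I(\lambda_te_t<1),\qquad
K_t^{\rS}=\bigl(\kappa_t(1-\lambda_te_t)-O_t\bigr)_+,\qquad
K_t^{\rF}=\bigl(\delta_t+\kappa_t(1-e_t)\bigr)_+ .
\end{equation}
At a common level $\alpha_t$, the definitions and \eqref{eq:key} give
\begin{equation}\label{eq:order}
0\le K_t^{\rF}\le K_t^{\rS}\le K_t^{\rB}\le\kappa_t .
\end{equation}
Each cost $K$ defines a procedure through
\begin{equation}\label{eq:update}
\alpha_t=\omega_t(1-\lambda_t)(R_{t-1}+1)W_t,\qquad
W_t=\alpha-\sum_{j<t}\frac{K_j}{R_{j-1}+1}.
\end{equation}
For $\lambda_t\equiv0$, the costs $K^{\rB}$ and $K^{\rS}$ give e-LORD and SCORE-LORD. For $\lambda_t>0$ they give e-SAFFRON and SCORE-SAFFRON.

\begin{proposition}\label{prop:alg}
For each cost in \eqref{eq:costs}, the rule \eqref{eq:update} satisfies $W_t>0$ and $\FDR(t)\le\alpha$ for all $t$. When the three procedures are run with the same values of $e_t$, $\omega_t$ and $\lambda_t$,
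\[
\alpha_t^{\rF}\ge\alpha_t^{\rS}\ge\alpha_t^{\rB}\qquad\text{for all }t.
\]
The second inequality is strict if some $j<t$ satisfies one of the following:
\[
\text{(i) } \lambda_j=0 \text{ and } e_j>1/\alpha_j^{\rS};\qquad
\text{(ii) } 0<\lambda_je_j<1;\qquad
\text{(iii) } \alpha_j^{\rS}>\alpha_j^{\rB}.
\]
\end{proposition}

This contains Propositions~4.3 and~4.4 of \citet{kuang2026}, since their condition $1/\alpha_j^{\rB}\ge e_j>1/\alpha_j^{\rS}$ implies (iii). At a common level, the full refund differs from SCORE only when there is no rejection. For instance, if $\lambda_t=0$, $\alpha_t=0.05$ and $e_t=5$, then $K_t^{\rS}=0.05$ and $K_t^{\rF}=0$.

\subsection{Connection to Existing Work}

Theorem~\ref{thm:main} and the SCORE algorithms are due to \citet{kuang2026}, and theirs is the only earlier proof of the theorem that we know. It begins with the two-case lemma $\I(y\ge1)\le y-(y-1)_+$. A five-step chain of conditional expectations then gives (a). A second chain deduces (b) from (a), using the tower property once to condition the decisions and once more to remove the conditioning from the costs.

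Our proof uses the identity $O_j=\delta_j(\alpha_je_j-1)$ in place of the lemma and needs neither chain. Part (b) no longer passes through (a), and the only variable conditioned in its proof is the one named in the hypothesis. We do not claim a new scalar inequality: for threshold decisions, the bound $O_j\le\alpha_je_j-\delta_j$ behind \eqref{eq:key} is a rearrangement of their lemma. The original proof is already short, so for Theorem~\ref{thm:main} alone the saving is a matter of lines. The saving is larger for the results of Sections~\ref{sec:alg} and~\ref{sec:retro}, where LORD and SAFFRON were proved separately.

Several ingredients come from elsewhere. The denominator $R_{j-1}+1$ and its comparison with $R_t$ are used by \citet{xu2024} and \citet{zhang2025}. Bounding the FDP pathwise by a variable of controlled mean is the idea of the e-closure principle \citep{xu2025}, in which bounds affine in the $e$-values are central \citep{sun2026}. Adding a multiple of a moment constraint is the usual Lagrangian device; see \citet{larsson2025} for its role in the theory of $e$-values. The supermartingale formed by predictable multiples of $e_j-1$ over the nulls appears in \citet[Appendix E.2]{hao2026}. \citet{fischer2024} exploit overshoot in a single sequential test.

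The closest relative of the full refund is donation e-LOND \citep{xu2026}, which already recycles evidence from unrejected hypotheses as well as from rejected ones. It uses fixed weights and allows arbitrary dependence. Proposition~\ref{prop:alg} uses predictable weights and requires \eqref{eq:valid}.

\section{Retroactive Wealth Updates}\label{sec:retro}

The SCORE$^+$ procedures of \citet{kuang2026} divide every past cost by $R_t\vee1$. This denominator is not predictable, so they impose conditional positive quadrant dependence.

\begin{assumption}\label{as:cpqd}
For the time $t$ under consideration, every $j\in\Hn(t)$ and all $x,y$,
\[
\PP(e_j\le x,\,R_t\le y\mid\F_{j-1})\ge\PP(e_j\le x\mid\F_{j-1})\,\PP(R_t\le y\mid\F_{j-1}).
\]
\end{assumption}

In our argument the assumption has one task, which is to keep the mean of $\kappa_j(1-e_j)/(R_t\vee1)$ non-negative.

\begin{theorem}\label{thm:retro}
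Let each $\kappa_j\ge0$ be bounded and predictable, and let $K_j\ge(\delta_j+\kappa_j(1-e_j))_+$. Under Assumption~\ref{as:cpqd},
\[
\FDR(t)\le\E\Biggl[\frac1{R_t\vee1}\sum_{j=1}^tK_j\Biggr].
\]
For each cost in \eqref{eq:costs}, the rule
\[
\alpha_t=\omega_t(1-\lambda_t)S_t,\qquad S_t=\alpha(R_{t-1}\vee1)-\sum_{j<t}K_j,
\]
keeps the quantity in brackets below $\alpha$. It therefore gives $\FDR(t)\le\alpha$ under Assumption~\ref{as:cpqd}.
\end{theorem}

Taking $K=K^{\rS}$ gives Theorems~5.2 and~5.4 and Proposition~5.3 of \citet{kuang2026}. Their proofs of the two theorems apply a covariance inequality to a different monotone function of $e_j$ for each algorithm. Ours applies it only to $e_j$ itself, so no monotonicity of the cost or the decision has to be checked.

\section{Conclusion}

The SCORE cost is at least the decision plus a control variate, and the SCORE theorem follows by taking expectations. The same observation handles LORD and SAFFRON with either denominator. To validate a new cost, it suffices to check the pointwise bound $K_j\ge(\delta_j+D_j)_+$ for a suitable $D_j$. We have not studied how much power the full refund gains in practice.

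\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Let $D_j=C_j-\alpha_je_j$, so that $\E[D_j\mid\F_{j-1}]\ge0$ for $j\in\Hn$. Since $O_j=\delta_j(\alpha_je_j-1)$ and $\delta_j\le1$,
\[
C_j^{\rS}\ \ge\ \delta_j+C_j-\delta_j\alpha_je_j\ \ge\ \delta_j+D_j .
\]
Conditioning on $\F_{j-1}$ gives (a). The costs $C_j^{\rS}$ are non-negative, and a rejection at time $j\le t$ has $R_{j-1}+1=R_j\le R_t$. Hence
\[
\widehat{\FDP}_{\rS}(t)\ \ge\ \sum_{j\in\Hn(t)}\frac{\delta_j+D_j}{R_{j-1}+1}\ \ge\ \FDP(t)+\sum_{j\in\Hn(t)}\frac{D_j}{R_{j-1}+1}.
\]
Each term of the last sum has non-negative mean, because its denominator is $\F_{j-1}$-measurable. Taking expectations gives (b), and with it the final assertion.
\end{proof}

\subsection{Proof of Proposition \ref{prop:general}}

\begin{proof}
The inequalities $K_j\ge\delta_j+D_j$ and $K_j\ge0$ now hold by assumption. After its first display, the preceding proof applies word for word with $K_j$ in place of $C_j^{\rS}$.
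\end{proof}

\subsection{Proof of Proposition \ref{prop:alg}}

\begin{proof}
\textbf{Part 1: Validity.} We have $W_1=\alpha$. If $W_t>0$, then $\kappa_t>0$, the fraction $q_t=K_t/\kappa_t$ lies in $[0,1]$ by \eqref{eq:order}, and \eqref{eq:update} gives $W_{t+1}=W_t(1-\omega_tq_t)$. Hence $0<W_t\le\alpha$ and $0<\kappa_t\le\alpha t$ for all $t$, and
\begin{equation}\label{eq:product}
\alpha_t=\alpha\,\omega_t(1-\lambda_t)(R_{t-1}+1)\prod_{j<t}(1-\omega_jq_j).
\end{equation}
By \eqref{eq:valid} and \eqref{eq:order}, Proposition~\ref{prop:general} applies with $D_j=\kappa_j(1-e_j)$. It gives $\FDR(t)\le\E[\alpha-W_{t+1}]\le\alpha$.

\textbf{Part 2: Dominance.} Regard each fraction $q_j$ as a function of $\kappa$, with $e_j$ and $\lambda_j$ fixed. Then $q_j^{\rB}=\I(\lambda_je_j<1)$ is constant, and
\[
q_j^{\rS}(\kappa)=\Bigl(1-\lambda_je_j-\bigl((1-\lambda_j)e_j-1/\kappa\bigr)_+\Bigr)_+
\]
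is non-increasing. Suppose that the levels are ordered as claimed at all times $j<t$, which is vacuous for $t=1$. The decisions at those times, and hence the counts $R_{t-1}$, are then ordered in the same way. By \eqref{eq:order} and monotonicity,
\[
q_j^{\rF}(\kappa_j^{\rF})\le q_j^{\rS}(\kappa_j^{\rF})\le q_j^{\rS}(\kappa_j^{\rS})\le q_j^{\rB}\qquad(j<t).
\]
Comparing the positive factors in \eqref{eq:product} gives the ordering at time $t$.

The ordering is strict as soon as one factor is strictly larger. In cases (i) and (ii), $q_j^{\rS}(\kappa_j^{\rS})<1=q_j^{\rB}$. In case (iii), some factor was already strictly larger at time $j$, and it stays so. Indeed, a factor $1-\omega_iq_i$ never changes, and a lead in rejections persists because $\delta_i^{\rS}\ge\delta_i^{\rB}$ for all $i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:retro}}

\begin{proof}
\textbf{Part 1: FDR bound.} Put $U=1/(R_t\vee1)$. On every sample path,
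\[
U\sum_{j=1}^tK_j\ \ge\ \FDP(t)+\sum_{j\in\Hn(t)}\kappa_j(1-e_j)U .
\]
Since $\kappa_j$ is non-negative and predictable, it suffices to show that $\E[e_jU\mid\F_{j-1}]\le\E[U\mid\F_{j-1}]$ for $j\in\Hn(t)$. We write out the classical covariance argument of Hoeffding \citep[see][]{lehmann1966}. Taking complements in Assumption~\ref{as:cpqd} gives
\[
\PP(e_j>x,\,R_t\le k\mid\F_{j-1})\le\PP(e_j>x\mid\F_{j-1})\,\PP(R_t\le k\mid\F_{j-1}).
\]
For a regular conditional law of $(e_j,R_t)$, this holds almost surely for all $x$ and all integers $k$ at once, by right-continuity in $x$. Moreover,
\[
e_j=\int_0^\infty\I(e_j>x)\,dx,\qquad U=\sum_{k\ge1}\frac{\I(R_t\le k)}{k(k+1)} .
\]
Integrating over $x$, summing over $k$ with these weights, and using \eqref{eq:valid}, we obtain
\[
\E[e_jU\mid\F_{j-1}]\le\E[e_j\mid\F_{j-1}]\,\E[U\mid\F_{j-1}]\le\E[U\mid\F_{j-1}].
\]

\textbf{Part 2: Update rule.} This step follows \citet{kuang2026}. We have $S_1=\alpha$. If $S_t>0$, then $0\le K_t\le\kappa_t=\omega_tS_t$ by \eqref{eq:order}, so
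\[
S_{t+1}\ge S_t-K_t\ge(1-\omega_t)S_t>0 .
\]
By induction, $\sum_{j\le t}K_j<\alpha(R_t\vee1)$ and $0<\kappa_t\le\alpha t$ for all $t$. By \eqref{eq:order}, Part~1 applies to each of the three costs and gives $\FDR(t)\le\alpha$.
\end{proof}

\end{document}
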